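\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{dfn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{ex}{Example}
\newtheorem{coro}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}

\newcommand{\ma}{\mathcal A}
\newcommand{\ml}{\mathcal L}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}{d_{\mathrm{TV}}}

\title{Learning Arbitrary Mixtures of $k$ Plackett-Luce Models\\ from $2k-1$ Comparisons per Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A population with $k$ types of preferences is commonly described by a mixture of $k$ Plackett-Luce models. We determine how much each agent must report for such a mixture to be learnable. For every fixed $k$, we give a polynomial-time algorithm that learns the distribution over full rankings of $m$ alternatives to total variation error $\eps$. It uses $m^{O(k)}/\eps^2$ agents, each of whom answers $2k-1$ random pairwise comparisons or ranks $4k-2$ random alternatives. The output is itself a mixture of $k$ Plackett-Luce models, and nothing is assumed about the parameters. Both numbers are optimal: with $2k-2$ comparisons, or with rankings of $4k-3$ alternatives, no sample size is enough. When the weights of the alternatives have bounded ratios, we also determine the minimax rate for estimating the parameters, without separation between the components. In entrywise Wasserstein distance it is $(\log m/n)^{1/4}+n^{-1/(4k-2)}$ for $n$ full rankings and $(m\log m/n)^{1/4}+n^{-1/(4k-2)}$ for $n$ actively chosen $2k$-way orders. Both rates are attained in polynomial time.
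\end{abstract}

\section{Introduction}

Imagine a streaming service with a large catalog of films and three kinds of viewers. No viewer will rank the catalog, but each will answer a few questions such as ``which of these two films do you prefer?'' A few answers may not even reveal which kind of viewer gave them. Can the service still learn how its audience would rank the whole catalog? If each kind of viewer follows a Plackett-Luce model, we will see that five questions per viewer are enough and four are not, however large the catalog is.

The Plackett-Luce model~\cite{Luce,Plackett} is a standard model for rank data. Its mixtures with $k$ components, denoted by $k$-PL, describe heterogeneous preferences in applications ranging from elections~\cite{GM} to the alignment of language models~\cite{Li}. Zhao and Xia~\cite{ZX} asked how these mixtures can be learned effectively and efficiently from short reports, such as top-$l$ orders, $l$-way orders and choices. They gave consistent algorithms for $k=2$ and left general $k$ for future work.

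Consistency and identifiability are statements about infinite data. They bound neither the number of agents nor the running time. For mixtures of Gaussians~\cite{MV}, product distributions~\cite{FOS} and Mallows models~\cite{LM}, polynomial bounds on both are known for every fixed $k$. We know of no such published result for arbitrary $k$-PLs, even from full rankings. This paper answers the following question.

\begin{center}
\emph{How much must each agent report so that every $k$-PL can be learned in polynomial time,\\ and how many agents are then needed?}
\end{center}

There are two challenges. First, the weights of the alternatives can differ by many orders of magnitude, and the components can be arbitrarily close. The parameters may then be impossible to estimate, so we need to pass from short reports to full rankings without recovering them. Second, fitting a mixture to its marginal probabilities is a nonconvex problem in about $km$ variables.

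\subsection{Our Contributions}

\noindent{\bf Theoretical Contributions.} Our main structural result (Theorem~\ref{thm:main}) says that any two $k$-PLs $P$ and $Q$ over $m$ alternatives satisfy
\begin{equation}\label{eq:intro}
\tv(P,Q)\le \tfrac12\, m^{4k-2}\max_E|P(E)-Q(E)|,
\end{equation}
where $E$ ranges over conjunctions of at most $2k-1$ pairwise comparisons. The bound is linear in the discrepancy, and its constant does not depend on the parameters. The proof merges two alternatives into one. This costs one comparison and eliminates one component, and a stable form of Luce's choice axiom shows that little is lost in the process.

The reports cannot be shorter (Theorem~\ref{thm:neg}). Learning is impossible from $2k-2$ comparisons per agent. It is also impossible from $(4k-3)$-way orders, even together with choice data and top-$l$ orders of bounded length. In particular, the threshold for learning differs from the threshold for identifiability. A $2$-PL is identifiable from $4$-way orders~\cite{ZX}, but a sample bound valid for all $2$-PLs requires $6$-way orders.

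When the weights have bounded ratios, $2k$-way orders control the parameters themselves, with the optimal exponent and with a constant independent of $m$ (Theorem~\ref{thm:par}).

\medskip
\noindent{\bf Algorithmic Contributions.} We give a polynomial-time algorithm that learns an arbitrary $k$-PL from $2k-1$ random comparisons per agent, or from random $(4k-2)$-way orders, and outputs a $k$-PL (Theorem~\ref{thm:alg}). It uses $m^{O(k)}/\eps^2$ agents, and $m^{\Omega(k)}/\eps^2$ are necessary for such data. This yields a dichotomy for the structured partial orders of~\cite{ZX} (Corollary~\ref{cor:dich}).

For weights with bounded ratios, a second algorithm estimates the parameters to error $\eps$ from
\[
\Theta\Big(\frac{\log m}{\eps^{4}}+\frac1{\eps^{4k-2}}\Big)\text{ full rankings}\qquad\text{or}\qquad
\Theta\Big(\frac{m\log m}{\eps^{4}}+\frac1{\eps^{4k-2}}\Big)\text{ actively chosen $2k$-way orders.}
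\]
Both bounds are minimax optimal, and the running time is nearly linear in $m$ (Theorem~\ref{thm:minimax}).

\subsection{Related Work and Discussions}

\noindent{\bf Modeling.} We use the model of Zhao and Xia~\cite{ZX}, in which an agent draws one linear order and reports a projection of it. We add one structure to theirs, a group of pairwise comparisons. The view of such groups as the moments of a distribution over rankings is due to Mao and Wu~\cite{MW}. They proved that $\lfloor\log_2k\rfloor+1$ comparisons are necessary and sufficient to identify a mixture of $k$ fixed permutations.

\medskip
\noindent{\bf Theoretical results.} Zhao, Piech and Xia~\cite{ZPX} proved that $k$-PL is not identifiable for $m\le 2k-1$, that $2$-PL is identifiable for $m\ge4$, and that $k$-PL is generically identifiable for large $m$. Zhao and Xia~\cite{ZX} extended these results to structured partial orders. Chierichetti, Kumar and Tomkins~\cite{CKT} and Zhang et al.~\cite{ZZLL} treated two components with choice or pairwise data. The closest precedent for~\eqref{eq:intro} is by Chen and Moitra~\cite{CM}. They showed that mixtures of $k$ product distributions that are far apart differ on a moment of degree less than $2k$. We follow their plan of eliminating one component at a time. Their argument conditions on a coordinate, which is not available here, because a Plackett-Luce model conditioned on a comparison is no longer a Plackett-Luce model. Merging takes its place.

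The rate $n^{-1/(4k-2)}$ was established for strongly identifiable one-parameter families by Heinrich and Kahn~\cite{HK}, and was attained efficiently for Gaussians by Wu and Yang~\cite{WY}. Doss et al.~\cite{DWYZ} obtained $(d/n)^{1/4}+n^{-1/(4k-2)}$ for Gaussian location mixtures in dimension $d$. From them we take the ideas of reducing the dimension by second moments and of projecting onto a line. What has to be proved for rankings is that short orders control the moments of the parameters at all.

\medskip
\noindent{\bf Algorithms.} The EM algorithms for $k$-PL~\cite{GM,LZLLX} have no global guarantee. The tensor method of Oh and Shah~\cite{OS} needs nondegeneracy conditions. Nguyen and Zhang~\cite{NZ} proved finite-sample bounds for spectral clustering of full rankings, for randomly generated components that differ on a growing number of alternatives. Our first algorithm starts as Feldman, O'Donnell and Servedio~\cite{FOS} do for product distributions, by guessing a few coordinates and computing the others from correlations. It then takes one linearized step, in the spirit of Le Cam's one-step estimator (see~\cite{vdV}), to reach the optimal dependence on $\eps$.

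\section{Preliminaries}

Let $\ma=\{1,\dots,m\}$ be the alternatives and let $\ml(\ma)$ be the set of linear orders over $\ma$. Throughout, $k\ge2$ is fixed. Unless stated otherwise, hidden constant factors depend only on $k$, and on $\kappa$ where it appears. Hidden constants in exponents are absolute.

\begin{dfn}[$k$-PL]
For weights $\theta\in\R_{>0}^{\ma}$, the Plackett-Luce distribution is
\[
P_\theta(i_1\succ\dots\succ i_m)=\prod_{s=1}^{m}\frac{\theta_{i_s}}{\theta_{i_s}+\dots+\theta_{i_m}}.
\]
A \emph{mixing measure} $G$ puts masses $\alpha_1,\dots,\alpha_k\ge0$, summing to one, on vectors $\theta^{(1)},\dots,\theta^{(k)}$. The corresponding $k$-PL is $P_G=\sum_r\alpha_rP_{\theta^{(r)}}$.
\end{dfn}

One can sample from $P_\theta$ by drawing independent exponential \emph{clocks} $X_i$ with rates $\theta_i$ and setting $i\succ j$ when $X_i<X_j$~\cite{Yellott}. Hence, under $P_\theta$, the order on a subset is again Plackett-Luce, and the orders on disjoint subsets are independent. We identify an ordered pair $e=(i,j)$ with the event $\{i\succ j\}$, and write $p_e(\theta)=p_{ij}(\theta)=\theta_i/(\theta_i+\theta_j)$ for its probability.

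\begin{dfn}[$d$-events]
A \emph{$d$-event} is an intersection of at most $d$ events of the form $\{i\succ j\}$. The empty intersection $\ml(\ma)$ is allowed. For a signed measure $\nu$ on $\ml(\ma)$, let
\[
\|\nu\|=\sum_{R\in\ml(\ma)}|\nu(R)|,\qquad \Delta_d(\nu)=\max\{|\nu(E)|: E\text{ is a $d$-event}\}.
\]
The total variation distance is $\tv(P,Q)=\frac12\|P-Q\|$.
\end{dfn}

There are at most $m^{2d}$ different $d$-events. A linear order on $d+1$ given alternatives is a $d$-event.

\begin{dfn}[Reports and learning]
Each of $n$ agents independently draws a linear order from an unknown $k$-PL $P$. She reports its projection to one \emph{structure}: her ranked top $l$ alternatives (top-$l$), her order on a given $l$-set ($l$-way), her favorite in a given $l$-set (choice-$l$), or her comparisons on a given group of pairs. In a \emph{passive design}, the structures are i.i.d.\ and independent of the linear orders. An \emph{active} learner chooses each structure after seeing the earlier reports. A learner has \emph{error $\eps$} if, for every $k$-PL $P$, its output $Q$ satisfies $\tv(P,Q)\le\eps$ with probability at least $9/10$.
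\end{dfn}

A structure \emph{covers} a set of pairs if it is a group that includes them, or an $l$-way structure that includes all their alternatives. The \emph{coverage} $\phi$ of a passive design is the smallest probability with which a set of at most $2k-1$ pairs is covered. Asking for $2k-1$ independent uniformly random pairs gives $\phi\ge m^{-(4k-2)}$. So does asking for an order on a uniformly random set of $l\ge\min(m,4k-2)$ alternatives.

For parameter estimation we fix $\kappa>1$ and consider mixing measures on
\[
\Theta_\kappa=\{\theta:\theta_1=1,\ 1/\kappa\le\theta_i\le\kappa\text{ for all }i\}.
\]
The loss is the Wasserstein distance $W(G,G')$, the minimum of $\mathbb E\|\theta-\theta'\|_\infty$ over all couplings of $\theta\sim G$ and $\theta'\sim G'$. It is unaffected by label switching. We use two known facts.

\begin{fact}[Barycentric spanners~\cite{AK}]\label{fact:span}
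Every finite family of vectors in $\R^d$ has a subfamily of at most $d$ vectors such that each vector of the family is a linear combination of them with coefficients in $[-1,1]$.
\end{fact}

\begin{fact}[{Moment comparison~\cite[Proposition~1]{WY}}]\label{fact:wy}
If two probability measures on $[-1,1]$ have at most $k$ atoms each, and their moments of degrees $1,\dots,2k-1$ differ by at most $\delta$, then their $1$-Wasserstein distance is $O(\delta^{1/(2k-1)})$.
\end{fact}

Our lower bounds use the weights $\omega_t=2^{-(2k-2)}\binom{2k-1}{t}$ for $0\le t\le 2k-1$. The $k$ weights with even $t$ sum to one, and so do the $k$ weights with odd $t$. By the mean value theorem for finite differences, every smooth $f$ satisfies
\begin{equation}\label{eq:diff}
\sum_{t=0}^{2k-1}(-1)^t\omega_tf(x+th)=-2^{-(2k-2)}h^{2k-1}f^{(2k-1)}(\xi)\quad\text{for some }\xi\in[x,x+(2k-1)h].
\end{equation}

\section{Mixtures of Plackett-Luce Models under Merging}

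The following operation drives both stability theorems of the next section.

\begin{dfn}[Merging]
For $i\ne j$, let $\ma/ij$ be $\ma$ with $i$ and $j$ replaced by one new alternative $*$. For $R\in\ml(\ma)$, obtain $R/ij$ by deleting the lower ranked of $i,j$ and renaming the other $*$. The vector $\theta/ij$ gives $*$ the weight $\theta_i+\theta_j$ and keeps the other weights. For $\lambda\in[0,1]$ and a signed measure $\nu$ on $\ml(\ma)$, define a signed measure on $\ml(\ma/ij)$ by
\[
(D^\lambda_{ij}\nu)(R')=\sum_{R:\;R/ij=R'}\big(\mathbf 1[i\succ_Rj]-\lambda\big)\,\nu(R).
\]
\end{dfn}

\begin{ex}
Let $\ma=\{1,2,3\}$, write orders as words, and merge $1$ and $2$. Then
\[
(D^\lambda_{12}\nu)(*3)=(1-\lambda)\big(\nu(123)+\nu(132)\big)-\lambda\big(\nu(213)+\nu(231)\big)
\]
and $(D^\lambda_{12}\nu)(3*)=(1-\lambda)\nu(312)-\lambda\nu(321)$.
\end{ex}

\begin{lem}\label{lem:merge}
(a) $D^\lambda_{ij}P_\theta=(p_{ij}(\theta)-\lambda)\,P_{\theta/ij}$.
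(b) $\Delta_{d-1}(D^\lambda_{ij}\nu)\le\Delta_d(\nu)$ for every signed measure $\nu$ and every $d\ge1$.
\end{lem}

\begin{proof}
(a) The order $R/ij$ is generated by the clock $\min(X_i,X_j)$ together with the clocks of the other alternatives. This minimum is exponential with rate $\theta_i+\theta_j$ and is independent of the event $\{X_i<X_j\}$. So $R/ij$ has law $P_{\theta/ij}$ and is independent of $\{i\succ j\}$.

(b) Let $E$ be a $(d-1)$-event over $\ma/ij$. Let $E_i$ and $E_j$ be the events over $\ma$ obtained by writing $i$, respectively $j$, in place of $*$ in its comparisons. Then
\[
(D^\lambda_{ij}\nu)(E)=(1-\lambda)\,\nu(E_i\cap\{i\succ j\})-\lambda\,\nu(E_j\cap\{j\succ i\}).
\]
Both events on the right are $d$-events.
\end{proof}

Thus merging with $\lambda=p_{ij}(\theta)$ eliminates the component $\theta$, keeps the other components Plackett-Luce, and uses up one comparison.

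\section{(Non-)learnability of $k$-PL}

We begin with the reports that are too short. Part (a) below uses the construction of~\cite{ZPX,ZX}. Parts (b) and (c) encode independent bits in disjoint pairs of alternatives, as was done for mixtures of permutations and Mallows models~\cite{LM,MW}.

\begin{thm}\label{thm:neg}
There is $\eps_k>0$, depending only on $k$, for which the following hold.
\begin{enumerate}
\item[(a)] If $m\ge2k$, there are two different $k$-PLs that agree on every $(2k-2)$-event. Their parameters can be taken in $\Theta_\kappa$.
\item[(b)] Let $l_1\ge0$ and $m\ge l_1+4k-2$. Suppose that each agent reports an $l$-way order with $l\le4k-3$, a top-$l$ order with $l\le l_1$, or a choice from any set. Then there is no $n$ for which a learner, even an active one, has error $\eps_k$.
\item[(c)] Let $4k-2\le l\le m$ and $\eps\le\eps_k$. In a passive design whose structures each involve at most $l$ given alternatives, error $\eps$ requires $n=\Omega\big((m/l)^{4k-2}/\eps^2\big)$.
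\end{enumerate}
\end{thm}

\begin{proof}
{\bf (a)} Let $\theta(x)$ give weight $x$ to alternative $2$ and weight $1$ to the others, and put $H(x)=\prod_{q=1}^{2k-2}(x+q)$. View the comparisons of a $(2k-2)$-event $E$ as the edges of a graph. Different connected components are independent, and only the one containing alternative $2$ depends on $x$. That component lies in a set of $2k-1$ alternatives. Alternative $2$ takes position $s$ in this set with probability
\[
\frac{x}{x+2k-1-s}\prod_{q=1}^{s-1}\frac{2k-1-q}{x+2k-1-q},
\]
and given its position, the other alternatives are in uniformly random order. So $H(x)P_{\theta(x)}(E)$ is a polynomial of degree at most $2k-2$.

Put $x_t=1+th$ for a small $h>0$, and let $\nu=\sum_t(-1)^t\omega_tH(x_t)P_{\theta(x_t)}$. By~\eqref{eq:diff}, $\nu$ vanishes on all $(2k-2)$-events. In particular its total mass is zero, so it is a positive multiple of the difference of two $k$-PLs. To see that $\nu\ne0$, consider the event that alternative $2$ beats $2k-1$ given alternatives. Its probability $x/(x+2k-1)$, multiplied by $H(x)$, is a polynomial of degree $2k-2$ plus a nonzero multiple of $1/(x+2k-1)$. By~\eqref{eq:diff}, $\nu$ does not vanish on this event.

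{\bf (b)} Arrange the alternatives in a sequence of blocks: first $m-(4k-2)$ singletons, then $2k-1$ pairs. Give the $b$-th block total weight $M^{-b}$, and split the weight of each pair in the ratio $q:(1-q)$. As $M\to\infty$, this Plackett-Luce distribution converges to a law $Q_q$ under which the blocks appear in sequence and the pairs are oriented by independent coins of bias $q$.

Let $0<h\le1/(4k)$ and $q_t=1/4+th$, so that $q_t\in[1/4,3/4]$. Put
\[
Q^{0}=\sum_{t\text{ even}}\omega_tQ_{q_t},\qquad Q^{1}=\sum_{t\text{ odd}}\omega_tQ_{q_t}.
\]
These are limits of $k$-PLs $P^0_M$ and $P^1_M$. The probability of each outcome of the $2k-1$ coins is a polynomial in $q$ of degree $2k-1$ with leading coefficient $\pm1$. So~\eqref{eq:diff} gives $\tv(Q^0,Q^1)=(2k-1)!\,h^{2k-1}$. Let $3\eps_k$ be this value at $h=1/(4k)$.

An event that depends on at most $2k-2$ coins has probability of degree at most $2k-2$ in $q$, so $Q^0$ and $Q^1$ agree on it. A set of at most $4k-3$ alternatives contains at most $2k-2$ of the pairs. A top-$l$ order with $l\le l_1$ depends on no coin, and a choice depends on at most one. Hence each permitted report has the same law under $Q^0$ and $Q^1$. For any fixed $n$, the total variation distance between the datasets generated by $P^0_M$ and $P^1_M$ therefore tends to zero as $M\to\infty$. But for $h=1/(4k)$ and large $M$ we have $\tv(P^0_M,P^1_M)>2\eps_k$. A learner with error $\eps_k$ would then force the distance between the datasets to be at least $4/5$.

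{\bf (c)} By averaging, some set $U$ of $4k-2$ alternatives is contained in the alternatives of the random structure with probability at most $(l/m)^{4k-2}$. Form the pairs from $U$, and choose $h$ so that $\tv(Q^0,Q^1)=3\eps$. Each outcome of the coins has probability at least $4^{-(2k-1)}$, so $\mathrm{KL}(Q^0\|Q^1)\le\chi^2(Q^0\|Q^1)=O(\eps^2)$. A structure that misses part of $U$ contributes no divergence. The datasets generated by $Q^0$ and $Q^1$ therefore have divergence $O(n(l/m)^{4k-2}\eps^2)$. If a learner has error $\eps$, then letting $M\to\infty$ shows that their total variation distance is at least $4/5$. Pinsker's inequality finishes the proof.
\end{proof}

One more comparison than in part (a) determines the whole distribution, and does so stably.

\begin{thm}\label{thm:main}
Let $\nu=\sum_{r=1}^Nc_rP_{\theta^{(r)}}$ be any real linear combination of $N$ Plackett-Luce distributions over $m$ alternatives. Then
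\[
\|\nu\|\le m^{2(N-1)}\Delta_{N-1}(\nu).
\]
In particular, $\tv(P,Q)\le\frac12m^{4k-2}\Delta_{2k-1}(P-Q)$ for any two $k$-PLs $P$ and $Q$.
\end{thm}

\begin{proof}
We first show that a signed measure is close to a multiple of $P_\theta$ if it nearly satisfies the linear relations that Luce's choice axiom imposes on $P_\theta$.

\begin{claim}\label{claim:luce}
Fix $\theta$ and write $D_{ij}=D_{ij}^{p_{ij}(\theta)}$. Every signed measure $\mu$ on $\ml(\ma)$ satisfies
\[
\big\|\mu-\mu(\ml(\ma))P_\theta\big\|\le\sum_{i\ne j}\|D_{ij}\mu\|,
\]
where the sum is over ordered pairs.
\end{claim}

\begin{proof}
By Lemma~\ref{lem:merge}(a), $D_{ij}P_\theta=0$. So we may subtract a multiple of $P_\theta$ and assume that $\mu$ has total mass zero. For a sequence $\tau$ of distinct alternatives, let $\mu(\tau)$ be the measure of the set of orders that begin with $\tau$.

Fix $\tau$ of length less than $m$. Let $S$ be the set of alternatives not in $\tau$, and put $u_i=\theta_i/\sum_{s\in S}\theta_s$ for $i\in S$. For distinct $i,j\in S$, the order $R/ij$ begins with $\tau*$ exactly when $R$ begins with $\tau i$ or with $\tau j$. Since $p_{ij}(\theta)=u_i/(u_i+u_j)$, it follows that
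\[
(u_i+u_j)\,(D_{ij}\mu)(\tau*)=u_j\,\mu(\tau i)-u_i\,\mu(\tau j).
\]
Sum over $j\in S\setminus\{i\}$, and use $\sum_{j\in S}u_j=1$ and $\sum_{j\in S}\mu(\tau j)=\mu(\tau)$. This gives
\[
\mu(\tau i)=u_i\,\mu(\tau)+\sum_{j\in S\setminus\{i\}}(u_i+u_j)\,(D_{ij}\mu)(\tau*).
\]
Let $M_t=\sum_{|\tau|=t}|\mu(\tau)|$, so that $M_0=0$ and $M_m=\|\mu\|$. Taking absolute values and using $u_i+u_j\le1$, we get
\[
M_{t+1}\le M_t+\sum_{i\ne j}\ \sum_{|\tau|=t,\ i,j\notin\tau}|(D_{ij}\mu)(\tau*)|.
\]
For fixed $i$ and $j$, the events ``the order begins with $\tau*$'' are disjoint as $\tau$ ranges over sequences of all lengths. Summing over $t$ proves the claim.
\end{proof}

We prove the theorem by induction on $N$, for all $m$ at once. If $N=1$ or $m=1$, then $\|\nu\|=\Delta_0(\nu)$. Otherwise apply Claim~\ref{claim:luce} with $\theta=\theta^{(N)}$. By Lemma~\ref{lem:merge}(a),
\[
D_{ij}\nu=\sum_{r=1}^{N-1}c_r\big(p_{ij}(\theta^{(r)})-p_{ij}(\theta^{(N)})\big)P_{\theta^{(r)}/ij}
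\]
is a combination of $N-1$ Plackett-Luce distributions. The induction hypothesis and Lemma~\ref{lem:merge}(b) give $\|D_{ij}\nu\|\le m^{2(N-2)}\Delta_{N-1}(\nu)$. Therefore
\[
\|\nu\|\le\Delta_0(\nu)+m(m-1)\,m^{2(N-2)}\Delta_{N-1}(\nu)\le m^{2(N-1)}\Delta_{N-1}(\nu).
\]
The last assertion of the theorem is the case $N=2k$.
\end{proof}

Without an assumption, no such bound holds for the parameters. If the construction in Theorem~\ref{thm:neg}(b) is carried out with a single pair, then in the limit even full rankings reveal only the mean of $q$. Bounded ratios remove this obstacle.

\begin{thm}\label{thm:par}
Let $m\ge2k$, and let $G$ and $G'$ be mixing measures on $\Theta_\kappa$. Suppose that the probabilities of every $2k$-way order under $P_G$ and $P_{G'}$ differ by at most $\delta$. Then
\begin{enumerate}
\item[(a)] $|\mathbb E_Gg-\mathbb E_{G'}g|=O(\delta)$ for every monomial $g$ in $\theta$ of degree at most $2k-1$, and
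\item[(b)] $W(G,G')=O(\delta^{1/(2k-1)})$.
\end{enumerate}
The hidden constants do not depend on $m$.
\end{thm}

\begin{proof}
We again eliminate components by merging. This time we merge only pairs for which no information about the remaining components is lost.

\begin{claim}\label{claim:mom}
Let $K\ge1$, and let $\theta^{(1)},\dots,\theta^{(N)}\in[1/K,K]^N$ be weight vectors over $N$ alternatives. Suppose that $w\cdot\theta^{(r)}=1$ for all $r$, where $\|w\|_1\le K$. Let $g$ be a polynomial of degree at most $d$ whose coefficients are at most $K$ in absolute value. Then for all real $c_1,\dots,c_N$,
\[
\Big|\sum_rc_r\,g(\theta^{(r)})\Big|\le C(N,d,K)\,\Delta_{N-1}(\nu),\qquad\text{where }\nu=\sum_rc_rP_{\theta^{(r)}}.
\]
\end{claim}

\begin{proof}
Here ``bounded'' means bounded in terms of $N$, $d$ and $K$. We use induction on $N$. The case $N=1$ holds because $|c_1|=\Delta_0(\nu)$. Let $N\ge2$ and $\zeta=\theta^{(N)}$.

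Choose $a\in\R^N$ orthogonal to $\theta^{(1)},\dots,\theta^{(N-1)}$, scaled so that $\max_ia_i=\|a\|_\infty=1$. Since $\theta^{(1)}$ is positive, $\min_ia_i<0$. Call a pair $i,j$ \emph{good} if $|a_i-a_j|\ge1/2$. Fix a maximizer and a minimizer of $a$. They form a good pair, and every other alternative forms a good pair with one of them. So the good pairs form a connected graph.

Define
\[
\ell_{ij}(\theta)=\frac{\theta_i}{\zeta_i}-\frac{\theta_j}{\zeta_j}
=\big(p_{ij}(\theta)-p_{ij}(\zeta)\big)(\theta_i+\theta_j)\Big(\frac1{\zeta_i}+\frac1{\zeta_j}\Big).
\]
On the hyperplane $w\cdot\theta=1$ we have $\theta_i-\zeta_i=\zeta_i\sum_jw_j\zeta_j\ell_{ij}(\theta)$. Each $\ell_{ij}$ is a telescoping sum along a path of good pairs. Also, $g(\theta)-g(\zeta)=\sum_i(\theta_i-\zeta_i)g_i(\theta)$ for polynomials $g_i$ of degree at most $d-1$ with bounded coefficients. Combining these identities, on the hyperplane,
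\begin{equation}\label{eq:expand}
g(\theta)=g(\zeta)+\sum_{i,j\text{ good}}\big(p_{ij}(\theta)-p_{ij}(\zeta)\big)\,g_{ij}(\theta),
\end{equation}
where the $g_{ij}$ have degree at most $d$ and bounded coefficients.

Fix a good pair. If $a\cdot\theta=0$ and $\theta_*=\theta_i+\theta_j$, then
\[
\theta_i=-\frac{a_j\theta_*+\sum_{s\ne i,j}a_s\theta_s}{a_i-a_j},\qquad\theta_j=\theta_*-\theta_i.
\]
So there is a linear map $\Lambda$, with entries at most $3$ in absolute value, such that $\theta^{(r)}=\Lambda(\theta^{(r)}/ij)$ for all $r<N$. Apply the induction hypothesis, with a larger but bounded $K$, to the $N-1$ vectors $\theta^{(r)}/ij$, the vector $\Lambda^\top w$ and the polynomial $g_{ij}\circ\Lambda$. With Lemma~\ref{lem:merge}, this gives a bounded $C'$ such that
\[
\Big|\sum_{r<N}c_r\big(p_{ij}(\theta^{(r)})-p_{ij}(\zeta)\big)g_{ij}(\theta^{(r)})\Big|
\le C'\Delta_{N-2}\big(D_{ij}^{p_{ij}(\zeta)}\nu\big)\le C'\Delta_{N-1}(\nu).
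\]
The corresponding term for $r=N$ is zero, and $|\sum_rc_r|=\Delta_0(\nu)$. The claim follows from~\eqref{eq:expand}.
\end{proof}

{\bf (a)} List the atoms of $G$ and $G'$ as $\theta^{(1)},\dots,\theta^{(2k)}$, with signed masses $c_r$. Apply Fact~\ref{fact:span} to the $m$ vectors $(\theta_i^{(r)})_{r\le2k}$, and pad the resulting subfamily. We obtain a set $S$ of exactly $2k$ alternatives and numbers $b_{is}\in[-1,1]$ with
\begin{equation}\label{eq:span}
\theta_i^{(r)}=\sum_{s\in S}b_{is}\,\theta_s^{(r)}\qquad\text{for all }i\text{ and }r.
\end{equation}
On the atoms, $g$ therefore equals a polynomial in the restriction $\theta_S$ with coefficients $O(1)$. Since $\theta_1^{(r)}=1$, the vector $w=(b_{1s})_{s\in S}$ satisfies $w\cdot\theta_S^{(r)}=1$. Any event about the order on $S$ has probabilities under $P_G$ and $P_{G'}$ that differ by at most $(2k)!\,\delta$. Now apply Claim~\ref{claim:mom} to the vectors $\theta_S^{(r)}$.

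{\bf (b)} By a union bound, a uniformly random unit vector $v\in\R^S$ has positive probability of satisfying $|v\cdot(\theta_S^{(r)}-\theta_S^{(r')})|\ge c\|\theta_S^{(r)}-\theta_S^{(r')}\|_2$ for all $r,r'$, where $c>0$ depends only on $k$. Fix such a $v$. By~\eqref{eq:span},
\[
\|\theta^{(r)}-\theta^{(r')}\|_\infty=O\big(|v\cdot\theta_S^{(r)}-v\cdot\theta_S^{(r')}|\big).
\]
So $W(G,G')$ is at most a constant times the Wasserstein distance between the two laws of $v\cdot\theta_S$. These laws lie in an interval $[-O(1),O(1)]$, and by (a) their first $2k-1$ moments differ by $O(\delta)$. Rescale and apply Fact~\ref{fact:wy}.
\end{proof}

\section{A Polynomial-Time Algorithm for Learning $k$-PL}

By Theorem~\ref{thm:main}, it suffices to find any $k$-PL that fits the $(2k-1)$-events. The algorithm first produces a short list of mixtures, one of which has roughly the right pairwise probabilities in each component. It then corrects each mixture on the list by solving the linearized moment equations.

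Linearization needs coordinates in which probabilities are smooth even when weights are very different. Fix an ordering of the alternatives, label them $1,\dots,m$ accordingly, and use the \emph{ratios} $t_i=\theta_{i+1}/\theta_i$. They determine $P_\theta$. Write $f_E(t)=P_\theta(E)$, and let $\mathcal B=(0,1+1/m]^{m-1}$.

\begin{lem}\label{lem:chart}
(a) For every $(2k-1)$-event $E$, the first and second partial derivatives of $f_E$ are $O(1)$ on $\mathcal B$.

(b) Suppose that $\theta_1\ge\dots\ge\theta_m$ and $|p_{i,i+1}(\theta)-p_{i,i+1}(\theta')|\le\eta\le1/(8m)$ for all $i<m$. Then the ratios $t,t'$ of $\theta,\theta'$ satisfy $\|t-t'\|_\infty\le8\eta$, and $|p_e(\theta)-p_e(\theta')|\le24m\eta$ for every pair $e$.
\end{lem}

\begin{proof}
(a) The event involves at most $4k-2$ alternatives. So $f_E$ is a sum of $O(1)$ products of $O(1)$ factors $\theta_i/\sum_{j\in T}\theta_j$, with $i\in T$ and $|T|\le4k-2$. Let $s=\min T$ and $y_j=\theta_j/\theta_s=t_s\cdots t_{j-1}$. The factor equals $y_i/\sum_{j\in T}y_j$, and this denominator is at least $y_s=1$. On $\mathcal B$, each $y_j$ and all its partial derivatives lie in $[0,3]$, because $(1+1/m)^m<3$. The bound follows.

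(b) We have $t_i=1/p_{i,i+1}(\theta)-1$, and likewise for $t'_i$. Since $p_{i,i+1}(\theta)\ge1/2$ and $p_{i,i+1}(\theta')\ge1/4$, we get $|t_i-t_i'|\le8\eta$. Thus $t$ and $t'$ lie in the convex set $\mathcal B$. For $i<j$, the partial derivatives of $p_{ij}=1/(1+t_i\cdots t_{j-1})$ are at most $3$ in absolute value there.
\end{proof}

In Algorithm~\ref{alg:main}, $1/\delta$ is an integer and the \emph{grid} is $\{0,\delta,2\delta,\dots,1\}$. A guess is discarded if one of its linear programs is infeasible.

\begin{algorithm}[ht]
\caption{Learning an arbitrary $k$-PL.}\label{alg:main}
{\bf Input}: Estimates $\hat P(E)$ with $|\hat P(E)-P(E)|\le\delta$ for all $(2k-1)$-events $E$.

{\bf Output}: A $k$-PL $Q$.
\begin{enumerate}
\item Run Steps 2--4 for every guess of the following: a probability vector $\hat\alpha$ with $k$ grid entries; a set $B$ of at most $k$ ordered pairs, whose alternatives form a set $S$; and, for each $r\le k$, a set $F_r\supseteq B$ of at most $5k$ ordered pairs that meet $S$, with a grid value $\hat p_e^{\,r}$ for each $e\in F_r$.
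\item For each ordered pair $e$ disjoint from $S$, find $a\in[-1,1]^B$ such that
\[
\Big|\sum_{b\in B}a_b\sum_r\hat\alpha_r\hat p_b^{\,r}\hat p_{b'}^{\,r}-\hat P(e\cap b')\Big|\le(k+1)^2\delta\qquad\text{for all }b'\in B,
\]
and set $\hat p_e^{\,r}=\sum_{b\in B}a_b\hat p_b^{\,r}$ for all $r$.
\item Let $\eta_r$ be $4(k+1)^2\sqrt{\delta/\hat\alpha_r}$ rounded up to a multiple of $\delta$, and let $\rho_r=400m\eta_r$. Call $r$ \emph{heavy} if $\hat\alpha_r>0$ and $\rho_r\le1/m$. For each heavy $r$, find $\hat\theta^{(r)}\in[1,\infty)^m$ with $|p_e(\hat\theta^{(r)})-\hat p_e^{\,r}|\le\eta_r$ whenever $\hat p_e^{\,r}$ is defined. Order the alternatives by decreasing $\hat\theta^{(r)}$. For this ordering, let $\hat t^r$ be the ratios of $\hat\theta^{(r)}$, and let $f_E^r$ be the function $f_E$.
\item Over vectors $z^r\in[\delta,\infty)^{m-1}$ with $\|z^r-\hat t^r\|_\infty\le\rho_r$, one for each heavy $r$, minimize
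\[
\max_E\Big|\sum_{r\text{ heavy}}\hat\alpha_r\big(f_E^r(\hat t^r)+\nabla f_E^r(\hat t^r)\cdot(z^r-\hat t^r)\big)-\hat P(E)\Big|.
\]
Form a candidate $k$-PL with mixing coefficients $\hat\alpha$. A heavy component has ratios $z^r$, and every other component is uniform.
\item Output the candidate $Q$ that minimizes $\max_E|Q(E)-\hat P(E)|$.
\end{enumerate}
\end{algorithm}

\begin{thm}\label{thm:alg}
Let $0<\eps\le1/2$, and consider a passive design with coverage $\phi>0$. From
\[
n=O\Big(\frac{m^{8k+4}\log m}{\phi\,\eps^2}\Big)
\]
agents drawn from an arbitrary $k$-PL $P$, Algorithm~\ref{alg:main} computes a $k$-PL $Q$ with $\tv(P,Q)\le\eps$, with probability at least $9/10$. After one pass over the data, it runs in time $m^{O(k^3)}\eps^{-O(k^2)}$.
\end{thm}

\begin{proof}
Let $\hat P(E)$ be the frequency of $E$ among the agents whose structures cover its pairs. By the Chernoff and Hoeffding bounds, $O(\log m/(\phi\delta^2))$ agents make all these estimates accurate to $\delta$ with probability at least $9/10$. We will show that some candidate $Q'$ then satisfies
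\begin{equation}\label{eq:goal}
\Delta_{2k-1}(P-Q')=O(m^4\delta).
\end{equation}
By Step 5 the output also satisfies such a bound, so Theorem~\ref{thm:main} gives $\tv(P,Q)=O(m^{4k+2}\delta)$. It then suffices to take $\delta=\Theta(\eps/m^{4k+2})$.

There are $(m/\delta)^{O(k^2)}$ guesses. The constraints of Step 3 become linear in $\hat\theta^{(r)}$ after clearing denominators. So Steps 2--4 are linear programs with rational data, and each is solved in time $(m^k\log(1/\delta))^{O(1)}$. This gives the stated running time. It remains to prove~\eqref{eq:goal}.

\smallskip\noindent{\bf A good guess.} Write $P=\sum_r\alpha_rP_{\theta^{(r)}}$ and $\vec p_e=(p_e(\theta^{(r)}))_{r\le k}$. By Fact~\ref{fact:span}, choose $B$ so that every $\vec p_e$ is a combination of the $\vec p_b$, $b\in B$, with coefficients in $[-1,1]$. Sort the alternatives by decreasing $\theta^{(r)}$. Let $F_r$ consist of $B$ and the consecutive pairs in this ordering that meet $S$. As $|S|\le2k$, we have $|F_r|\le5k$. Consider a guess of these sets in which all $\hat\alpha_r$ and all guessed $\hat p_e^{\,r}$ are within $\delta$ of their true values.

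\smallskip\noindent{\bf Step 2.} Put $\langle x,y\rangle=\sum_r\alpha_rx_ry_r$. Let $e$ be disjoint from $S$, and write $\vec p_e=\sum_ba_b^*\vec p_b$ with $a^*\in[-1,1]^B$. Disjoint comparisons are independent within each component, so $P(e\cap b')=\langle\vec p_e,\vec p_{b'}\rangle$ for $b'\in B$. Each guessed inner product $\sum_r\hat\alpha_r\hat p_b^{\,r}\hat p_{b'}^{\,r}$ is within $(k+2)\delta$ of $\langle\vec p_b,\vec p_{b'}\rangle$. For $a\in[-1,1]^B$, put $y=\sum_b(a_b-a_b^*)\vec p_b$. The expression inside the absolute value in Step 2 is then within $k(k+2)\delta+\delta=(k+1)^2\delta$ of $\langle y,\vec p_{b'}\rangle$. Hence $a^*$ is feasible, and every feasible $a$ satisfies
\[
\langle y,y\rangle=\sum_{b'\in B}(a_{b'}-a_{b'}^*)\langle y,\vec p_{b'}\rangle\le4k(k+1)^2\delta.
\]
A heavy $r$ has $\hat\alpha_r\ge2\delta$, and so $\alpha_r\ge\hat\alpha_r/2$. For such $r$,
\[
|\hat p_e^{\,r}-p_e(\theta^{(r)})|\le k\delta+|y_r|\le k\delta+(k+1)\sqrt{8k\delta/\hat\alpha_r}\le\eta_r.
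\]
The error is also at most $\eta_r$ for $e\in F_r$, since $\eta_r\ge\delta$.

\smallskip\noindent{\bf Step 3.} Let $r$ be heavy. By the last bounds, a multiple of $\theta^{(r)}$ is feasible. Every consecutive pair in the sorted order of $\theta^{(r)}$ is either disjoint from $S$ or in $F_r$. On these pairs, the probabilities under $\hat\theta^{(r)}$ and $\theta^{(r)}$ thus differ by at most $2\eta_r$. By Lemma~\ref{lem:chart}(b), they differ by at most $48m\eta_r\le1/(8m)$ on all pairs. Apply Lemma~\ref{lem:chart}(b) again, now in the sorted order of $\hat\theta^{(r)}$. The ratios $t^r$ of $\theta^{(r)}$ in that ordering satisfy
\[
\|t^r-\hat t^r\|_\infty\le384m\eta_r\le\rho_r-\delta.
\]

\smallskip\noindent{\bf Step 4.} The points $\hat t^r$, $t^r$ and all feasible $z^r$ lie in $\mathcal B$. By Lemma~\ref{lem:chart}(a) and Taylor's theorem, replacing $\hat\alpha_rf_E^r(z^r)$ by its linearization changes it by
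\[
O(\hat\alpha_rm^2\rho_r^2)=O(m^4\hat\alpha_r\eta_r^2)=O(m^4\delta).
\]
A component that is not heavy has $\hat\alpha_r=O(m^4\delta)$, and hence $\alpha_r=O(m^4\delta)$. The point with coordinates $z_i^r=\max(t_i^r,\delta)$ is feasible, and it satisfies $|f_E^r(z^r)-P_{\theta^{(r)}}(E)|=O(m\delta)$. Its objective value is therefore $O(m^4\delta)$, and so is the minimum. At the minimizer, the same bounds on the linearization error and on the components that are not heavy give~\eqref{eq:goal}.
\end{proof}

Theorem~\ref{thm:alg} applies to $2k-1$ random comparisons, to random $(4k-2)$-way orders, to full rankings, and to any passive design that uses one of these with inverse polynomial probability. Together with Theorem~\ref{thm:neg}(b), it settles learnability from the three structures of~\cite{ZX}.

\begin{coro}\label{cor:dich}
Fix $k\ge2$ and $l_1,l_2,l_3$, and let $m\ge l_1+4k-2$. Suppose that each agent's structure is uniform among all top-$l$ structures with $l\le l_1$, all $l$-way structures with $l\le l_2$, and all choice-$l$ structures with $l\le l_3$. If $l_2\ge4k-2$, then every $k$-PL can be learned to error $\eps$ with time and sample size polynomial in $m$ and $1/\eps$. If $l_2\le4k-3$, then no sample size guarantees error $\eps_k$.
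\end{coro}

\section{Optimal Parameter Estimation}

We now estimate a mixing measure $G$ on $\Theta_\kappa$ from actively chosen $l$-way orders, where $2k\le l\le m$. Shorter orders cannot work, by Theorem~\ref{thm:neg}(a). When $l=m$ there is nothing to choose, and the data are i.i.d.\ full rankings.

\smallskip\noindent{\bf Local fits.} Let $T$ be a set of $2k$ alternatives that contains $1$, and let $G_T$ be the law of $\theta_T$ under $G$. To \emph{fit $T$ to accuracy $\delta$}, estimate the probabilities of all orders on $T$ to within $\delta$. Then search a grid of mesh $\delta$ for the mixing measure $\hat G_T$, with weights in $\Theta_\kappa$ restricted to $T$, that minimizes the largest discrepancy from these estimates. The search takes time $\delta^{-O(k^2)}$. The probabilities are $O(1)$-Lipschitz in the parameters, so $\hat G_T$ matches the true probabilities to within $O(\delta)$. By Theorem~\ref{thm:par}, its second moments are accurate to $O(\delta)$, and $W(\hat G_T,G_T)=O(\delta^{1/(2k-1)})$.

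\smallskip\noindent{\bf Second moments.} Put $v_i=(\sqrt{\alpha_r}\,\theta_i^{(r)})_{r\le k}\in\R^k$ and $\Gamma_{ij}=v_i\cdot v_j=\mathbb E_G[\theta_i\theta_j]$. To \emph{measure column $j$}, choose a set $T_0\supseteq\{1,j\}$ of $2k-1$ alternatives, and fit $T_0\cup\{i\}$ to accuracy $\eps^2$ for every $i\notin T_0$. This gives estimates $\hat\Gamma_{ij}$ and $\hat\Gamma_{ii}$, for all $i$, with error $O(\eps^2)$. One $l$-way order serves $l-2k+1\ge l/(2k)$ of these sets at once. By Hoeffding's inequality, $O(\frac ml\,\eps^{-4}\log m)$ agents suffice for failure probability $1/(20(k+1))$.

Algorithm~\ref{alg:par} uses these measurements, as in a pivoted Cholesky factorization, to find at most $k$ alternatives whose weights nearly determine all the others. Only they are estimated to high accuracy. Every measurement uses new agents.

\begin{algorithm}[ht]
\caption{Estimating the mixing measure.}\label{alg:par}
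{\bf Input}: An accuracy $\eps$, and access to $l$-way orders drawn from $P_G$.

{\bf Output}: A mixing measure $\hat G$ on $\Theta_\kappa$.
\begin{enumerate}
\item Set $J=\emptyset$, and measure column $1$ to estimate the diagonal of $\Gamma$.
\item For each $i$, minimize
\[
\hat\Gamma_{ii}-2\sum_{j\in J}a_j\hat\Gamma_{ij}+\sum_{j,j'\in J}a_ja_{j'}\hat\Gamma_{jj'}
\]
over $a\in[-3^k,3^k]^J$ with entries in $\eps\mathbb Z$. Let $s_i$ be the minimum and $a^i$ a minimizer.
\item If $\max_is_i>3C\eps^2$, add a maximizer $j$ to $J$, measure column $j$, and return to Step 2. Here $C=C(k,\kappa)$ is the constant in~\eqref{eq:resid}.
\item Fit a set $T\supseteq J\cup\{1\}$ of $2k$ alternatives to accuracy $\eps^{2k-1}$. Let $L(\theta_T)$ be the vector with coordinates $\sum_{j\in J}a_j^i\theta_j$, clipped coordinatewise to $\Theta_\kappa$. Output the image of $\hat G_T$ under $L$.
\end{enumerate}
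\end{algorithm}

\begin{thm}\label{thm:minimax}
Fix $k\ge2$ and $\kappa>1$. Let $2k\le l\le m$, and let $\eps$ be at most a small constant depending on $k$ and $\kappa$.
\begin{enumerate}
\item[(a)] For every mixing measure $G$ on $\Theta_\kappa$, Algorithm~\ref{alg:par}, run with a small constant multiple of $\eps$, achieves $W(\hat G,G)\le\eps$ with probability at least $9/10$. It uses
\[
n=O\Big(\frac ml\cdot\frac{\log m}{\eps^4}+\frac1{\eps^{4k-2}}\Big)
\]
agents and time $O(nl)+m\,\eps^{-O(k^3)}$. The bounds for $l=2k$ also hold when each agent answers only $2k-1$ actively chosen comparisons.
\item[(b)] Every estimator with this guarantee needs the same order of agents when $l=m$. The same is true for every fixed $l$, with a constant that may depend on $l$.
\end{enumerate}
\end{thm}

\begin{proof}
{\bf (a)} Suppose that all measurements succeed. Let $d_i$ be the distance from $v_i$ to the span of $\{v_j:j\in J\}$. We maintain two invariants. First, the vectors $v_j$, $j\in J$, are linearly independent, so $|J|\le k$. Second, the orthogonal projection of every $v_i$ onto their span has a coefficient vector of $\ell_1$ norm at most $3^{|J|}-1$. Both hold for $J=\emptyset$.

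The objective in Step 2 is within $O(\eps^2)$ of $\|v_i-\sum_ja_jv_j\|_2^2$. Rounding the projection coefficients to multiples of $\eps$ gives an allowed vector $a$. By Pythagoras' theorem, its squared residual is $d_i^2+O(\eps^2)$. So for a constant $C=C(k,\kappa)$,
\begin{equation}\label{eq:resid}
|s_i-d_i^2|\le C\eps^2\qquad\text{and}\qquad\Big\|v_i-\sum_{j\in J}a_j^iv_j\Big\|_2^2\le s_i+C\eps^2.
\end{equation}
If Step 3 adds $j$, then $d_j^2>2C\eps^2>0$, which preserves the first invariant. Moreover, $d_i^2\le d_j^2+2C\eps^2\le2d_j^2$ for all $i$. The new projection of $v_i$ is its old projection plus $\beta$ times the old residual of $v_j$, where $|\beta|\le d_i/d_j\le2$. A bound $M$ on the $\ell_1$ norms therefore becomes $M+2(1+M)=3M+2$. This preserves the second invariant.

Thus at most $k+1$ columns are measured. The last fit takes $O(\eps^{-(4k-2)})$ agents for failure probability $1/20$. This gives the stated sample size, running time and success probability.

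At termination,~\eqref{eq:resid} gives $\alpha_r(\theta_i^{(r)}-\sum_ja_j^i\theta_j^{(r)})^2\le4C\eps^2$ for all $i$ and $r$. Clipping can only reduce these errors, so
\[
\sum_r\alpha_r\|\theta^{(r)}-L(\theta_T^{(r)})\|_\infty\le2\sqrt C\,\eps\sum_r\sqrt{\alpha_r}=O(\eps).
\]
The map $L$ is $k3^k$-Lipschitz in $\ell_\infty$, and $W(\hat G_T,G_T)=O(\eps)$. Hence $W(\hat G,G)=O(\eps)$. Finally, each order on a set $T$ of $2k$ alternatives is a $(2k-1)$-event. Its probability can be estimated from groups of $2k-1$ comparisons, at the cost of a factor $(2k)!$ in the number of agents.

\smallskip
{\bf (b)} We let the estimator see the clocks of the alternatives it asks about, which can only help it. We use the following bound. Suppose that two probability measures on $[1-h,1+h]^s$, with $h\le1/8$, have the same moments of degree less than $d$. Then the two mixture laws of the $s$ clocks satisfy
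\begin{equation}\label{eq:kl}
\mathrm{KL}\le\chi^2\le C_{s,d}\,h^{2d}.
\end{equation}
Indeed, for rates $x$ in this cube, the density $\prod_ix_ie^{-x_iy_i}$ is at least a constant times $e^{-9\|y\|_1/8}$. Its derivatives of order $d$ in $x$ are at most a constant times $(1+\|y\|_1)^de^{-7\|y\|_1/8}$. By Taylor expansion at $x=\vec1$, the two mixture densities differ by at most a constant times $h^d(1+\|y\|_1)^de^{-7\|y\|_1/8}$. Squaring, dividing by the lower bound and integrating proves~\eqref{eq:kl}.

Put $h=3\eps$. We use three families of mixing measures, all supported in $\Theta_\kappa$.

\emph{The term $\eps^{-(4k-2)}$.} Give alternative $2$ weight $1+th$ with probability $\omega_t$, using even $t$ for one measure and odd $t$ for the other. All other weights are $1$. The two measures are at Wasserstein distance at least $h>2\eps$, so the estimator distinguishes them. Only the clock of alternative $2$ is informative. By~\eqref{eq:diff}, the measures share their moments of degree less than $2k-1$. By~\eqref{eq:kl}, each agent contributes divergence $O(h^{4k-2})$. Pinsker's inequality gives $n=\Omega(\eps^{-(4k-2)})$ for every $l$.

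\emph{The term $\eps^{-4}\log m$.} For $2\le i\le m$, let $G_i$ give alternative $i$ weight $1+h$ or $1-h$ with equal probability, and all others weight $1$. These measures are at pairwise distance $h$, so the estimator recovers $i$. By~\eqref{eq:kl} with $s=1$ and $d=2$, the law of one agent's clocks under $G_i$ has divergence $O(h^4)$ from their law under $\theta=\vec1$. Fano's inequality gives $O(nh^4)\ge\frac9{10}\log(m-1)-\log2$. As $m\ge4$, this is $n=\Omega(\eps^{-4}\log m)$, which completes the case $l=m$.

\emph{The term $\eps^{-4}m\log m$ for fixed $l$.} We may assume $m\ge5$, since otherwise the first term dominates. Let $\sigma$ range over the vectors with $\sigma_1=0$, $\sigma_2=1$ and $\sigma_i=\pm1$ for $i\ge3$. Let $G_\sigma$ be uniform on the two points $\vec1\pm h\sigma$. These measures are at pairwise distance $2h$. Write $\sigma^i$ for $\sigma$ with its $i$-th sign flipped.

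Draw $\sigma$ and $i\in\{3,\dots,m\}$ uniformly and independently. Compare the experiment in which the data come from $G_\sigma$ with the one in which they come from $G_{\sigma^i}$. A query that omits $i$ contributes no divergence. A query that includes $i$ contributes $O_l(h^4)$, by~\eqref{eq:kl} with $s=l$ and $d=2$. In the first experiment $i$ is independent of the queries, so the expected number of queries that include it is at most $nl/(m-2)$. By the chain rule, the divergence of the first experiment from the second is $O_l(nh^4/m)$.

The event $W(\hat G,G_\sigma)\le\eps$ has probability at least $9/10$ in the first experiment. In the second, $i$ is uniform given $\sigma^i$ and $\hat G$, and at most one value of $i$ makes the event hold. So its probability is at most $1/(m-2)$. By data processing, $O_l(nh^4/m)\ge\frac9{10}\log(m-2)-\log2$. Therefore $n=\Omega_l(\eps^{-4}m\log m)$.
\end{proof}

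\section{Conclusions and Future Work}

For every fixed $k$, an arbitrary mixture of $k$ Plackett-Luce models can be learned in polynomial time from $2k-1$ comparisons per agent or from $(4k-2)$-way orders, and from no shorter reports of either kind. With bounded weight ratios, $2k$-way orders suffice to estimate the parameters, and we found the optimal sample size both for these orders and for full rankings.

Our algorithms enumerate grids, and we do not claim that they are practical. For $2k-1$ random comparisons, the optimal exponent of $m$ in the sample size lies between $4k-2$ and $12k+2$, and we have not determined it. The exact rate in Theorem~\ref{thm:minimax} is also open when $l$ grows with $m$ but is $o(m)$. Finally, merging relies on the fact that a minimum of exponential clocks is exponential. It would be interesting to know whether a bound like~\eqref{eq:intro} holds for other random utility models, such as Thurstone's.

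\small
\begin{thebibliography}{99}

\bibitem{AK} B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{Journal of Computer and System Sciences}, 74(1), 2008.

\bibitem{CM} S.~Chen and A.~Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. In \emph{STOC}, 2019.

\bibitem{CKT} F.~Chierichetti, R.~Kumar, and A.~Tomkins. Learning a mixture of two multinomial logits. In \emph{ICML}, 2018.

\bibitem{DWYZ} N.~Doss, Y.~Wu, P.~Yang, and H.~H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. \emph{Annals of Statistics}, 51(1), 2023.

\bibitem{FOS} J.~Feldman, R.~O'Donnell, and R.~A. Servedio. Learning mixtures of product distributions over discrete domains. \emph{SIAM Journal on Computing}, 37(5), 2008.

\bibitem{GM} I.~C. Gormley and T.~B. Murphy. Exploring voting blocs within the Irish electorate: a mixture modeling approach. \emph{Journal of the American Statistical Association}, 103(483), 2008.

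\bibitem{HK} P.~Heinrich and J.~Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Annals of Statistics}, 46(6A), 2018.

\bibitem{Li} D.~Li, Z.~Zhang, L.~Wang, and H.~R. Zhang. MoPLEx: estimating Plackett-Luce mixture models for multi-objective alignment. arXiv:2608.25200, 2026.

\bibitem{LM} Allen Liu and A.~Moitra. Efficiently learning mixtures of Mallows models. In \emph{FOCS}, 2018.

\bibitem{LZLLX} Ao Liu, Z.~Zhao, C.~Liao, P.~Lu, and L.~Xia. Learning Plackett-Luce mixtures from partial preferences. In \emph{AAAI}, 2019.

\bibitem{Luce} R.~D. Luce. \emph{Individual Choice Behavior: A Theoretical Analysis}. Wiley, 1959.

\bibitem{MW} C.~Mao and Y.~Wu. Learning mixtures of permutations: groups of pairwise comparisons and combinatorial method of moments. \emph{Annals of Statistics}, 50(4), 2022.

\bibitem{MV} A.~Moitra and G.~Valiant. Settling the polynomial learnability of mixtures of Gaussians. In \emph{FOCS}, 2010.

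\bibitem{NZ} D.~Nguyen and A.~Y. Zhang. Efficient and accurate learning of mixtures of Plackett-Luce models. In \emph{AAAI}, 2023.

\bibitem{OS} S.~Oh and D.~Shah. Learning mixed multinomial logit model from ordinal data. In \emph{NIPS}, 2014.

\bibitem{Plackett} R.~L. Plackett. The analysis of permutations. \emph{Journal of the Royal Statistical Society, Series C}, 24(2), 1975.

\bibitem{vdV} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem{WY} Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics}, 48(4), 2020.

\bibitem{Yellott} J.~I. Yellott. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. \emph{Journal of Mathematical Psychology}, 15(2), 1977.

\bibitem{ZZLL} X.~Zhang, X.~Zhang, P.-L. Loh, and Y.~Liang. On the identifiability of mixtures of ranking models. arXiv:2201.13132, 2022.

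\bibitem{ZPX} Z.~Zhao, P.~Piech, and L.~Xia. Learning mixtures of Plackett-Luce models. In \emph{ICML}, 2016.

\bibitem{ZX} Z.~Zhao and L.~Xia. Learning mixtures of Plackett-Luce models from structured partial orders. In \emph{NeurIPS}, 2019. arXiv:1910.11721.

\end{thebibliography}

\end{document}
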